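\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\X}{\mathcal X}
\newcommand{\CH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}

\title{Learning the range of the BdryMat\'ern GP:\\ When irregular boundaries permit consistent parameter inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process (GP) surrogates are usually fitted with estimated covariance parameters. For the Mat\'ern GP on a bounded domain of dimension $d\in\{2,3\}$, the range cannot be estimated consistently, and a wrong range is asymptotically harmless for prediction. We show that both statements can fail once boundary information is built into the model. We study the BdryMat\'ern GP of Ding, Mak and Wu with known smoothness $\nu>2$, under a Dirichlet condition on any bounded open set or a Neumann or Robin condition on a Lipschitz domain. Its range is microergodic if and only if its sample paths fail to lie in $H^{\nu-2+d/2}$ up to the boundary. For Dirichlet conditions on a Lipschitz domain, this happens for all large $\nu$ unless the boundary is $C^\infty$. Given noise-free data on quasi-uniform interior designs, and under an interior ball condition that includes all Lipschitz domains, maximum likelihood is consistent exactly in the microergodic case. Under a growth condition on the roughness of the paths, it also attains the optimal rate and gives asymptotically efficient prediction. On a non-convex polygon with largest angle $\omega$ and a Dirichlet or Neumann condition, the threshold is $\nu=2+\pi/\omega$. Above it the rate is $n^{-(\nu-2-\pi/\omega)/2}$, with a Cauchy limit if that angle occurs only once. For $\nu>3+\pi/\omega$ this rate is faster than $n^{-1/2}$, and predicting with a fixed wrong range loses a power of $n$.
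\end{abstract}

\section{Introduction}

When a simulator is expensive, its surrogate has to be trained on few runs, and any knowledge of the response along the boundary of the input domain is valuable. This has led to a range of Gaussian process (GP) models whose sample paths obey prescribed boundary conditions \cite{DMW19,SK,Dalton}. For irregular domains $\X\subset\R^d$, Ding, Mak and Wu \cite{DMW} proposed the BdryMat\'ern GP. It is the solution of the stochastic partial differential equation (SPDE)
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta)f=W\quad\text{in }\X
\end{equation}
under a Dirichlet, Neumann or Robin condition, where $W$ is a Mat\'ern GP of smoothness $\nu-2$. The model inherits a variance $\sigma^2$ and an inverse range $\kappa$ from the Mat\'ern kernel. In \cite{DMW} the parameters are fitted by maximum likelihood, and the behavior of the model under estimated or misspecified parameters is posed as an open direction.

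Existing theory suggests a simple answer. For $d\le3$, a single realization of a Mat\'ern GP on a bounded domain determines $\sigma^2\kappa^{2\nu}$ but neither factor \cite{Zhang}. Kriging with the wrong $\kappa$ is nevertheless asymptotically efficient \cite{Stein}. The same holds for Whittle--Mat\'ern fields with constant coefficients and Dirichlet conditions \cite{BK}. Since the BdryMat\'ern GP differs from a Mat\'ern GP by a function that is smooth inside $\X$, one would expect it to behave in the same way.

This expectation is wrong on irregular domains. For a heuristic explanation, take a re-entrant corner of the T-shaped domain used in \cite{DMW}. In polar coordinates at the corner, $f\approx\xi\varrho^{2/3}\sin(2\vartheta/3)$ with a random amplitude $\xi$. The same singularity appears in $\Delta f=\kappa^2f-W$, multiplied by $\kappa^2$. If $W$ is too smooth to imitate it, the ratio of the two amplitudes reveals $\kappa^2$.

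We turn this observation into a fixed-domain theory for $d\in\{2,3\}$ and known $\nu$.
\begin{enumerate}
\item The range is microergodic if and only if $f\notin H^{\nu-2+d/2}(\X)$ (Theorem~\ref{thm:criterion}). In the Dirichlet case, $\X$ may be any bounded open set.
\item Among Lipschitz domains with a Dirichlet condition, the classical inconsistency theorem holds for every $\nu$ if and only if the boundary is $C^\infty$. We also find the exact threshold for non-convex polygons (Theorem~\ref{thm:geometry}).
\item For noise-free data on quasi-uniform interior designs, under an interior ball condition, the maximum likelihood estimator (MLE) is consistent whenever the range is microergodic (Theorem~\ref{thm:mle}). Under further conditions on path roughness, which we verify for non-convex polygons, its rate is optimal and likelihood ratio intervals are asymptotically valid (Theorems~\ref{thm:mle}, \ref{thm:wilks} and \ref{thm:polygon}).
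\item On non-convex polygons with large enough $\nu$, a fixed wrong range makes kriging polynomially inefficient, while plugging in the MLE restores efficiency (Theorem~\ref{thm:pred}).
\end{enumerate}

Section~\ref{sec:back} defines the model and reviews earlier work. Section~\ref{sec:micro} treats microergodicity, Section~\ref{sec:mle} maximum likelihood, and Section~\ref{sec:pred} prediction. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Background \& Motivation}\label{sec:back}

\subsection{The BdryMat\'ern GP and Its Parameters}

Throughout, $d\in\{2,3\}$, $\nu>2$ is known, and
\[
s=\nu-2+d/2,\qquad\text{so that } 1<s<\nu .
\]
Let $A\ge0$ be the self-adjoint realization of $-\Delta$ on $L^2(\X)$ in one of two settings.
\begin{itemize}
\item \emph{Dirichlet:} $\X$ is any nonempty bounded open set, and the form domain is $H^1_0(\X)$.
\item \emph{Robin:} $\X$ is a bounded Lipschitz domain, and $\partial_{\mathbf n}f+c_{\mathcal B}f=0$ with a known bounded $c_{\mathcal B}\ge0$. The Neumann case is $c_{\mathcal B}=0$. We take $\mathbf n$ to be the outward normal, which makes $A$ nonnegative.
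\end{itemize}
Put $\theta=\kappa^2$. Let $W$ be the restriction to $\X$ of the centered stationary GP with spectral density $\phi(2\pi)^{-d}(\theta+|\zeta|^2)^{-s}$. The BdryMat\'ern GP with smoothness $\nu$ is $f=(A+\theta)^{-1}W$, which is the Green's function solution of \eqref{eq:spde} in \cite{DMW}. We write $P_{\phi,\theta}$ for its law on $L^2(\X)$. The parameter $\phi$ is a known multiple of $\sigma^2\kappa^{2\nu}$. We call the range \emph{microergodic} if $P_{\phi,\theta}\perp P_{\phi',\theta'}$ whenever $\theta\ne\theta'$.

\subsection{Existing Work on Fixed-Domain Inference}

\noindent\textbf{Stationary models:} Ying \cite{Ying} and Zhang \cite{Zhang} showed that only $\phi$ can be learned, for the Ornstein--Uhlenbeck process and for Mat\'ern fields with $d\le3$ respectively. Kaufman and Shaby \cite{KS} proved asymptotic normality of its MLE when the range is also fitted. The range becomes microergodic for $d\ge5$ \cite{Anderes} and $d=4$ \cite{Pillai}. Castruccio \cite{Cas} recently gave a general efficiency theory for stationary fields with power-law spectra, in which the MLE has Gaussian limits at rates no faster than $n^{-1/2}$. In these results the shape of the domain plays no role in what can be learned.

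\smallskip\noindent\textbf{Spectral SPDE models:} When the noise covariance commutes with the differential operator, identifiability reduces to the divergence of a series of eigenvalue ratios; see Huebner and Rozovskii \cite{HR} for parabolic equations. The closest work to ours is that of Bolin and Kirchner \cite{BK}, on covariance operators that are powers of an elliptic operator. For spatially varying coefficients on smooth domains, they find that equivalence can fail through compatibility conditions at the boundary. A constant $\kappa$ remains non-microergodic in their model for $d\le3$. In \eqref{eq:spde} the covariance of $W$ does not commute with $A$, so these results do not apply.

\smallskip\noindent\textbf{Transformations of Gaussian measures:} An invertible perturbation of the identity that is Hilbert--Schmidt on the Cameron--Martin space preserves equivalence \cite{Ramer,Bog}. The converse is false in general, as rotations show. Proposition~\ref{prop:abstract} gives a converse that covers our setting. That corners can reveal a coefficient is also a theme of inverse scattering \cite{BPS}.

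\subsection{Notation and Standard Facts}

Fix a compact interval $\Theta\subset(0,\infty)$ with the true value $\theta_0$ in its interior. By scaling we take $\phi_0=1$ in all proofs. Write
\[
t=\theta-\theta_0,\qquad L=A+\theta_0,\qquad G=L^{-1}.
\]
Unless stated otherwise, probabilities refer to the true parameter. Positive constants $c,C$ do not depend on the sample size or on $\theta\in\Theta$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\X)$, and $U(x,r)$ is an open ball.

Let $\CH=H^s(\X)$ be the space of restrictions of $H^s(\R^d)$. Its norm $\|g\|_s$ is the minimum of $\|(\theta_0-\Delta)^{s/2}\tilde g\|_{L^2(\R^d)}$ over extensions $\tilde g$. This is the Cameron--Martin space of $W$. Adjoints and the Hilbert--Schmidt norm $\|\cdot\|_\HS$ refer to $\langle\cdot,\cdot\rangle_s$, while $\|\cdot\|_{\HS,0}$ refers to $\langle\cdot,\cdot\rangle$. For $0<r\le1$ define the Hilbertian norm
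\[
K_r(u)^2=\inf_{g\in\CH}\{\|u-g\|^2+r^{2s}\|g\|_s^2\},\qquad u\in L^2(\X).
\]
We use the following standard facts.
\begin{itemize}
\item[(F1)] There is a linear extension $u\mapsto\tilde u$ with $\|\tilde u\|_{H^1(\R^d)}^2\le C\langle Lu,u\rangle$ for $u\in\dom A$. The $k$th eigenvalue of $G$ is $O(k^{-2/d})$, so $\|G\|_{\HS,0}<\infty$. The $k$th singular value of $\CH\hookrightarrow L^2(\X)$ is $O(k^{-s/d})$.
\item[(F2)] Cutting off any extension $\tilde u$ of $u$ at frequency $1/r$ gives
\[
K_r(u)^2\le C\int\min\{1,r^{2s}(1+|\zeta|)^{2s}\}\,|\mathcal F\tilde u(\zeta)|^2\,d\zeta .
\]
In particular, $K_r(Gw)\le Cr\|w\|$.
\item[(F3)] If the balls $U_j$ have radii $r_j\le1$ and bounded overlap, and $g\in H^s(\R^d)$, then there are polynomials $p_j$ of degree less than $s$ with $\sum_jr_j^{-2s}\|g-p_j\|^2_{L^2(U_j)}\le C\|g\|^2_{H^s(\R^d)}$ \cite{DS}.
\item[(F4)] A nonzero centered Gaussian vector $Z$ in a Hilbert space has $P(\|Z\|^2\le\epsilon\,\E\|Z\|^2)\le\sqrt{e\epsilon}$, because $\E e^{-a\|Z\|^2}\le(1+2a\E\|Z\|^2)^{-1/2}$. A quadratic form with matrix $M$ in a standard Gaussian vector has variance at most $2\sum_{i,k}M_{ik}^2$.
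\end{itemize}
We also need a quantitative form of Zhang's theorem for the forcing $W$.

\begin{lemma}[Covariance of the forcing]\label{lem:forcing}
Under $(\phi,\theta)$, the variables $\langle g,W\rangle_s$, $g\in\CH$, have covariance $\phi\langle g,C_tg'\rangle_s$, where $C_0=I$, $c\le C_t\le C$ and $\|\partial_tC_t\|_\HS+\|\partial_t^2C_t\|_\HS\le C$. In particular, laws of $W$ with the same $\phi$ are equivalent.
\end{lemma}
\begin{proof}
Identify $g$ with its minimal extension. Then $\mu=(\theta_0-\Delta)^sg$ is supported in $\overline\X$, $\|\mu\|_{H^{-s}}\asymp\|g\|_s$, and $\langle g,W\rangle_s=\mu(W)$. Hence $C_t$ is the compression to $\CH$ of the Fourier multiplier $\{(\theta_0+|\zeta|^2)/(\theta+|\zeta|^2)\}^s$. The first two $t$-derivatives of this multiplier are $O((1+|\zeta|)^{-2})$, so their quadratic forms are bounded in absolute value by $C\|\mu\|^2_{H^{-s-1}}$. On distributions supported in a fixed ball, $H^{-s}\hookrightarrow H^{-s-1}$ has singular values $O(k^{-1/d})$. By the min-max principle, the derivatives of $C_t$ have singular values $O(k^{-2/d})$, which are square summable. The last claim follows from the Feldman--H\'ajek theorem.
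\end{proof}

\section{Microergodicity of the Range}\label{sec:micro}

\subsection{An Exact Criterion}

\begin{theorem}[Microergodicity criterion]\label{thm:criterion}
In either boundary setting, exactly one of the following holds.
\begin{itemize}
\item[(a)] Under every parameter value, $f\in H^{\nu-2+d/2}(\X)$ almost surely. Then $P_{\phi,\theta}$ and $P_{\phi',\theta'}$ are equivalent if and only if $\phi=\phi'$. Consequently neither $\kappa$ nor $\sigma^2$ can be estimated consistently from one realization.
\item[(b)] Under every parameter value, $f\notin H^{\nu-2+d/2}(\X)$ almost surely. Then distinct parameter values give mutually singular laws, so the range is microergodic.
\end{itemize}
\end{theorem}

The theorem rests on the following proposition, whose proof uses triangular factorization in the spirit of Gohberg and Krein \cite{GK}. Note that $M$ is assumed to be Hilbert--Schmidt only on $L^2(\X)$.

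\begin{proposition}\label{prop:abstract}
Let $M$ be Hilbert--Schmidt on $L^2(\X)$ with $T=I+M$ invertible, and let $a>0$. The laws of $aTW$ and $W$ are equivalent if and only if $a=1$ and $MW\in\CH$ almost surely. Otherwise they are singular.
\end{proposition}
\begin{proof}
Let $(e_k)$ be the Karhunen--Lo\`eve basis. It is orthonormal in $\CH$, orthogonal and complete in $L^2(\X)$, and $\tau_k=\|e_k\|$ is nonincreasing. By Fernique's theorem and the zero-one law, $MW\in\CH$ has probability one if $M$ restricts to a Hilbert--Schmidt operator on $\CH$, and probability zero otherwise. By the Feldman--H\'ajek theorem \cite{Bog}, the two laws are equivalent if $T$ is an isomorphism of $\CH$ and $\|a^2TT^*-I\|_\HS<\infty$, and are singular otherwise. Sufficiency now follows from the Fredholm alternative.

Suppose the laws are equivalent. If $(\beta_{ik})$ is the matrix of $M$ in the $L^2$-orthonormal basis $(e_k/\tau_k)$, its matrix in the basis $(e_k)$ is
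\begin{equation}\label{eq:twonorm}
M_{ik}=\beta_{ik}\,\tau_k/\tau_i .
\end{equation}
So the entries with $i\le k$ are square summable. Let $N$ be the strictly lower triangular part of $M$. Then $I+N$ is a Hilbert--Schmidt perturbation of $T$ on $\CH$. Being unit lower triangular, it is injective, and hence invertible. Therefore $S=a^2(I+N)(I+N)^*-I$ is Hilbert--Schmidt, and $I+S\ge c$. By triangularity, the leading $m\times m$ blocks satisfy $I+S_m=a^2(I+N_m)(I+N_m)^*$. Since $x-\log(1+x)\le Cx^2$ when $1+x\ge c$,
\[
m(a^2-1-\log a^2)+a^2\|N_m\|_\HS^2=\tr S_m-\log\det(I+S_m)\le C\|S\|_\HS^2 .
\]
Letting $m\to\infty$ gives $a=1$ and $\|N\|_\HS<\infty$. Thus $\|M\|_\HS<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Let $W$ have parameters $(1,\theta_0)$. By Lemma~\ref{lem:forcing}, $P_{\phi,\theta}$ is equivalent to the law of $\sqrt\phi\,(A+\theta)^{-1}W$. Also, $P_{1,\theta_0}$ is the law of $GW=(A+\theta)^{-1}(I+tG)W$. A continuous injection of $L^2(\X)$ preserves both equivalence and singularity. So we may apply Proposition~\ref{prop:abstract} with $M=tG$ and $a=\phi^{-1/2}$: the two laws are equivalent if and only if $\phi=1$ and $tGW\in\CH$ almost surely. In particular, if $f\in\CH$ almost surely under one parameter value, equivalence and scaling give the same under all of them. Since $\theta_0$ is arbitrary, the theorem follows.
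\end{proof}

\subsection{The Role of the Boundary}

Inside $\X$ the paths lie locally in $H^{s'}$ for every $s'<\nu$, and so in $H^s$. The criterion is therefore decided entirely at the boundary. The path differentiability established in \cite{DMW} is an interior property, and does not extend to the boundary at a re-entrant corner.

Polygons are always taken to be Lipschitz. On a polygon with a Dirichlet or Neumann condition, Grisvard's decomposition \cite[Chapter~4]{Gris} states that
\begin{equation}\label{eq:gris}
Gw=\sum_j\xi_j(w)S_j+G_{\rm reg}w,\qquad S_j=\chi(\varrho_j)\varrho_j^{\lambda_j}\Phi(\lambda_j\vartheta_j),\qquad\lambda_j=\pi/\omega_j .
\end{equation}
The sum runs over the corners with interior angle $\omega_j>\pi$. Here $(\varrho_j,\vartheta_j)$ are polar coordinates at the corner, $\chi$ is a smooth cutoff with small support, and $\Phi$ is $\sin$ (Dirichlet) or $\cos$ (Neumann). The $\xi_j$ are nonzero bounded functionals on $L^2(\X)$, and $G_{\rm reg}:L^2(\X)\to H^2(\X)$ is bounded. For non-integer $\lambda$, a function of the form $\chi(\varrho)\varrho^\lambda\Phi(\lambda\vartheta)$ lies in $H^{s'}$ exactly when $s'<1+\lambda$ \cite[Section~1.4.5]{Gris}.

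\begin{theorem}[Geometry and microergodicity]\label{thm:geometry}
\leavevmode
\begin{itemize}
\item[(a)] If $\partial\X$ is $C^\infty$, and so is $c_{\mathcal B}$ in the Robin setting, the range is not microergodic for any $\nu$.
\item[(b)] Under a Dirichlet condition on a Lipschitz domain whose boundary is not $C^\infty$, the range is microergodic for all sufficiently large $\nu$.
\item[(c)] Suppose that near some boundary point $\X$ is a sector ($d=2$) or a wedge ($d=3$) of angle $\omega\in(0,2\pi)$ with $\pi/\omega\notin\mathbb N$. Under a Dirichlet or Neumann condition, the range is microergodic for $\nu\ge3-d/2+\pi/\omega$.
\item[(d)] On a non-convex polygon with largest angle $\omega$, under a Dirichlet or Neumann condition, the range is microergodic if and only if $\nu\ge2+\pi/\omega$.
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:geometry}. Part (b) requires a converse to elliptic regularity: if the Dirichlet problem on a Lipschitz domain always preserves smoothness up to the boundary, then the boundary is smooth.

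Among the test domains of \cite{DMW}, the range is thus never microergodic on the disk or the ring. On the T-shape it is microergodic exactly when $\nu\ge8/3$. In three dimensions, one re-entrant edge suffices for every $\nu\ge5/2$.

Corners and edges are not necessary. Costabel \cite{Cos} constructed a $C^1$ domain on which the Dirichlet solution $A^{-1}1$ is in no $H^{3/2+\epsilon}$. In case (a) of Theorem~\ref{thm:criterion}, $G$ is compact on $\CH$, and the Fredholm alternative gives $A^{-1}1=(I-\theta_0G)^{-1}G1\in\CH$. For $d=3$ we have $s>3/2$, so on that domain the range is microergodic for every $\nu>2$.

\section{Maximum Likelihood Estimation}\label{sec:mle}

We now observe $f(x_1),\dots,f(x_n)$ without noise. Let $(\hat\phi,\hat\theta)$ maximize the exact likelihood over $(0,\infty)\times\Theta$. In this section and the next we make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Interior balls.} For all $x\in\X$ and $r\le1$, the set $U(x,r)\cap\X$ contains a ball of radius $cr$.
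\item[(A2)] \emph{Quasi-uniform interior designs.} For some $h=h_n\to0$, the balls $U(x_i,h)$ are disjoint subsets of $\X$, and the balls $U(x_i,Ch)$ cover $\X$.
\end{itemize}
Then $n\asymp h^{-d}$, and hence $\sqrt n\,h^2\to0$. All Lipschitz domains satisfy (A1), as do some fractal ones such as the Koch snowflake. Under (A1), a grid of spacing $2h$ satisfies (A2) once the points within $h$ of the boundary are removed.

\subsection{Consistency and Rates}

We measure the roughness of the paths at scale $r$ by
\[
R(r)=\E K_r(f)^2,\qquad J(r)=r^{-2s}R(r).
\]
The function $R$ is positive and nondecreasing, and $R(r)\le Cr^2$ by (F2). Expanding in the Karhunen--Lo\`eve basis shows that $J(r)\uparrow\E\|f\|_s^2$ as $r\downarrow0$. So the range is microergodic exactly when $J(r)\to\infty$. For sharp rates we use the growth condition
\begin{equation}\label{eq:growth}
\lim_{M\to\infty}\ \liminf_{r\to0}\ R(Mr)/R(r)=\infty ,
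\end{equation}
which holds, for example, if $R(r)\asymp r^{2\gamma}|\log r|^{a}$ for some $\gamma$ and $a$.

\begin{theorem}[Consistency and rate of the MLE]\label{thm:mle}
Assume (A1), (A2) and that the range is microergodic.
\begin{itemize}
\item[(a)] $\hat\theta\to\theta_0$ in probability, and $\sqrt n(\hat\phi/\phi_0-1)\Rightarrow\mathcal N(0,2)$. Hence the MLEs of $\kappa$ and $\sigma^2$ are both consistent.
\item[(b)] $\hat\theta-\theta_0=O_P(J(r_n)^{-1/2})$ for any $r_n\le1$ with $R(r_n)/R(h)\to\infty$. Under \eqref{eq:growth}, $\hat\theta-\theta_0=O_P(J(h)^{-1/2})$.
\item[(c)] There is $c>0$ such that, with $\epsilon_n=cJ(h)^{-1/2}$ and $n$ large, any estimator of $\theta$ errs by at least $\epsilon_n$ with probability at least $1/4$ under one of $(\phi_0,\theta_0)$ and $(\phi_0,\theta_0+2\epsilon_n)$.
\end{itemize}
\end{theorem}

\noindent Together with Theorem~\ref{thm:criterion}, part (a) shows that under (A1) and (A2) the MLE of the range is consistent whenever any estimator is. The proof occupies the next two subsections.

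\subsection{An Autoregressive Form of the Likelihood}

Since $d\le3$, interior $H^2$ regularity makes $w\mapsto((Gw)(x_i))_{i\le n}$ bounded on $L^2(\X)$. Bump functions show that it maps $\CH$ onto $\R^n$. Let $\Pi w$ be the element $g\in\CH$ of least norm with $Gg=Gw$ on the design. Then $\Pi$ projects $L^2(\X)$ onto an $n$-dimensional space $V\subset\CH$, and its restriction to $\CH$ is the orthogonal projection. We give $V$ the inner product of $\CH$.

The data are equivalent to $y=\Pi Lf\in V$. Under the true parameter, $y=\Pi W$ is standard Gaussian in $V$. The kriging predictor is then $Gy$, and its error is $DW$, where
\[
D=G(I-\Pi).
\]

\begin{lemma}[Stability of $\Pi$]\label{lem:stable}
For small $h$ and all $w\in L^2(\X)$,
\begin{equation}\label{eq:stable}
\|Dw\|\le Ch^2\|w-\Pi w\|,\qquad \|w-\Pi w\|+h^s\|\Pi w\|_s\le CK_h(w).
\end{equation}
Moreover, $\E\|DW\|^2\asymp h^{2\nu}$.
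\end{lemma}

\noindent The proof is in Appendix~\ref{app:stable}. The first bound is a Poincar\'e inequality of the kind used in \cite{OZB}. The second is an analogue of the sampling and Bernstein inequalities of \cite{NWW}, which here must hold without regularity of $G$ at the boundary. We use it repeatedly together with $K_h(w)\le\min\{\|w\|,h^s\|w\|_s\}$.

In particular, $\Pi$ is uniformly bounded on $L^2(\X)$ and $D$ has norm $O(h^2)$ there. So we may define
\[
T_t=\Pi(I+tD)^{-1}=\Pi-t\,\Pi(I+tD)^{-1}D,\qquad B_t=T_tG|_V:V\to V .
\]
The next lemma shows that $y$ follows an exact simultaneous autoregression, a model class studied in \cite{Ord}.

\begin{lemma}[Autoregressive form]\label{lem:sar}
For small $h$ and all $\theta\in\Theta$:
\begin{itemize}
\item[(i)] Under $(\phi,\theta)$, $(I+tB_t)y\sim\mathcal N(0,\phi\Sigma_t)$, where $\Sigma_0=I$, $c\le\Sigma_t\le C$ and $\|\partial_t\Sigma_t\|_\HS+\|\partial_t^2\Sigma_t\|_\HS\le C$.
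\item[(ii)] $\|B_t\|_{\HS,0}\le C$, $|\tr B_0|\le C\sqrt n$ and $|\tr(B_t-B_0)|\le C|t|$. Moreover, $\log|\det(I+tB_t)|-t\tr B_0$ is at most $Ct^2$, and is at least $-Ct^2$ if $|t|\le c$.
\item[(iii)] $\|Gy-B_ty\|+h^s\|B_ty\|_s\le CK_h(Gy)$ and $\|B_ty-B_0y\|_s\le C|t|h^{2-s}K_h(Gy)$. Also $\E K_h(Gy)^2\le R(h)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Under $(\phi,\theta)$ we have $W=(I+tG)Lf=(I+tD)Lf+tGy$. Applying $T_t$ gives
\begin{equation}\label{eq:sar}
T_tW=y+tB_ty .
\end{equation}
So $\Sigma_t=T_tC_tT_t^*$, with $T_t$ viewed as a map from $\CH$ to $V$. By \eqref{eq:stable}, $\|Dg\|\le Ch^{s+2}\|g\|_s$ and $\|\Pi w\|_s\le Ch^{-s}\|w\|$. Hence $\partial_tT_t=-\Pi(I+tD)^{-2}D$ and $\partial_t^2T_t$ have norm $O(h^2)$ from $\CH$ to $V$. Their rank is at most $n$, so their Hilbert--Schmidt norms are $O(\sqrt n\,h^2)$. Now use Lemma~\ref{lem:forcing}.

(ii) By (F1) and \eqref{eq:stable}, $\|B_t\|_{\HS,0}\le C$ and $\|B_t-B_0\|_{\HS,0}\le C|t|h^2$. Traces and determinants do not depend on the inner product, so we may compute them in the $L^2$ geometry. There we use $|\tr M|\le\sqrt n\|M\|_{\HS,0}$ and $\log|\det(I+M)|\le\tr M+\frac12\|M\|_{\HS,0}^2$. For small $t$, the power series of the logarithm gives the lower bound.

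(iii) The first two bounds follow from \eqref{eq:stable} and the second formula for $T_t$. The last is Jensen's inequality, since $Gy=\E[f\mid y]$.
\end{proof}

In the microergodic case $\|B_0\|_\HS$ diverges although $\|B_0\|_{\HS,0}$ stays bounded, and the information in the data remains random in the limit. The key step is therefore a bound on the linear term of the likelihood with random normalization.

\begin{lemma}[Self-normalized bound]\label{lem:self}
Let $\delta_t=\langle y,B_ty\rangle_s-\tr B_0$. Then
\[
\sup_{\theta\in\Theta}\frac{|\delta_t|}{1+\|B_ty\|_s}=O_P(1).
\]
\end{lemma}

\noindent The proof is in Appendix~\ref{app:self}. General bounds for stochastic regression \cite{LW} lose a logarithm. That loss is not affordable here, because $J(h)$ is only known to diverge.

\subsection{Proof of Theorem~\ref{thm:mle}}

All $O_P$ terms below are uniform in $\theta\in\Theta$.

\emph{Step 1: expansion.} Put $\Omega_t=\Sigma_t^{-1}$ and $Q(t)=\|\Omega_t^{1/2}(y+tB_ty)\|_s^2$. By Lemma~\ref{lem:sar}(i), $\hat\phi=Q(\hat t)/n$, where $\hat t=\hat\theta-\theta_0$ minimizes the profile deviance
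\[
\Lambda(t)=n\log\frac{Q(t)}{Q(0)}+\log\det\Sigma_t-2\log|\det(I+tB_t)| .
\]
The operators $\Omega_t$ obey the same bounds as $\Sigma_t$, so $\tr(\Omega_t-I)=-\log\det\Sigma_t+O(t^2)$. Taylor's formula with integral remainder and (F4) give
\[
\|(\Omega_t-I)y\|_s=O_P(|t|),\qquad\langle y,(\Omega_t-I)y\rangle_s=-\log\det\Sigma_t+O_P(|t|).
\]
Let $m(t)=2t\tr B_0-\log\det\Sigma_t$ and $z(t)=|t|\,\|B_ty\|_s$. Expanding $Q$ yields
\begin{equation}\label{eq:q}
q(t):=Q(t)-Q(0)-m(t)=2t\delta_t+t^2\|\Omega_t^{1/2}B_ty\|_s^2+O_P(|t|)\{1+z(t)\}.
\end{equation}
We have $|m(t)|\le C\sqrt n|t|$ and $Q(0)\sim\chi^2_n$. Hence $n\log\{1+m(t)/Q(0)\}=m(t)+O_P(|t|)$, and Lemma~\ref{lem:sar}(ii) gives
\begin{equation}\label{eq:dev}
\Lambda(t)\ge n\log\Big\{1+\frac{q(t)}{Q(0)+m(t)}\Big\}-O_P(|t|),
\end{equation}
with equality up to $O_P(|t|)$ when $|t|\le c$.

\emph{Step 2: localization.} Since $\Lambda(\hat t)\le\Lambda(0)=0$, \eqref{eq:dev} implies $q(\hat t)\le O_P(1)$. By \eqref{eq:q} and Lemma~\ref{lem:self}, $q(t)\ge cz(t)^2-O_P(1)\{1+z(t)\}$. Therefore
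\begin{equation}\label{eq:loc}
|\hat t|\,\|B_{\hat t}\,y\|_s=O_P(1),\qquad q(\hat t)=O_P(1).
\end{equation}

\emph{Step 3: the information is large.} Use $B_ty$ as a competitor in the definition of $K_r(f)$. Since $f=Gy+DW$, Lemma~\ref{lem:sar}(iii) gives
\begin{equation}\label{eq:info}
K_r(f)\le\|DW\|+CK_h(Gy)+r^s\inf_{\theta\in\Theta}\|B_ty\|_s .
\end{equation}
The first two terms have mean square $O(R(h))$, because $h^{2\nu}\le h^{2s}\le R(h)/J(1)$. By (F4), $R(r_n)^{1/2}=O_P(K_{r_n}(f))$. If $R(r_n)/R(h)\to\infty$, it follows that $J(r_n)^{1/2}=O_P(\inf_\theta\|B_ty\|_s)$. With \eqref{eq:loc}, this proves the first claim in (b).

Under \eqref{eq:growth} we may take $r_n=M_nh$ for any slowly diverging $M_n$. This gives $\hat t=O_P(M_n^sJ(h)^{-1/2})$. Since $M_n$ may diverge arbitrarily slowly, the second claim in (b) follows.

For (a), note that $R>0$ and $R(h)\to0$. So there is always a sequence $r_n\to0$ with $R(r_n)/R(h)\to\infty$. As $J(r_n)\to\infty$, we get $\hat t=o_P(1)$. Then $n\hat\phi=Q(0)+m(\hat t)+q(\hat t)=Q(0)+o_P(\sqrt n)$, which gives the normal limit.

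\emph{Step 4: lower bound.} Twice the Kullback--Leibler divergence between the laws of $y$ under $(1,\theta_0)$ and $(1,\theta_0+t)$ equals
\[
\tr(\Omega_t-I)+\log\det\Sigma_t+2t\tr(\Omega_tB_t)-2\log|\det(I+tB_t)|+t^2\|\Omega_t^{1/2}B_t\|_\HS^2 .
\]
For small $t$, Lemma~\ref{lem:sar} bounds this by $Ct^2(1+\|B_t\|_\HS^2)\le Ct^2J(h)$. Take $t=2\epsilon_n$ with $c$ small. By Pinsker's inequality the total variation distance is at most $1/2$, and Le Cam's two-point argument gives (c). \qed

\subsection{Limit Distributions}

Although $\hat\theta$ need not be asymptotically normal, the usual likelihood ratio intervals can still be used.

\begin{theorem}[Wilks phenomenon]\label{thm:wilks}
In addition to the assumptions of Theorem~\ref{thm:mle}, suppose that \eqref{eq:growth} holds and that
\begin{equation}\label{eq:wilks}
\sup_{\|w\|\le1}K_r(Gw)=o\{r^sJ(r)\}\quad\text{as }r\to0 .
\end{equation}
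Then the likelihood ratio statistic $-\Lambda(\hat t)$ converges in law to $\chi^2_1$. Moreover, $a_n=\|B_0\|_\HS$ satisfies $a_n^2\asymp J(h)$. Along any subsequence on which $Z_n=\|B_0y\|_s^2/a_n^2\Rightarrow Z$, we have $Z>0$ almost surely and
\[
a_n(\hat\theta-\theta_0)\Rightarrow N/\sqrt Z,\qquad N\sim\mathcal N(0,1)\text{ independent of }Z .
\]
\end{theorem}

\noindent By (F2), both extra conditions hold if $R(r)\asymp r^{2\gamma}$ and $s>2\gamma-1$.

\begin{proof}
Lemma~\ref{lem:sar}(iii) gives $a_n^2\le CJ(h)$. Taking mean squares in \eqref{eq:info} with $r=Mh$ and $M$ large gives the reverse bound. Uniformly for $|t|=O(1/a_n)$, Lemma~\ref{lem:sar}(iii) gives $\|B_ty-B_0y\|_s=O_P(h^2)$, and so $\delta_t-\delta_0=O_P(\sqrt n\,h^2)$. By \eqref{eq:q} and \eqref{eq:dev}, on this range
\[
\Lambda(t)=2t\delta_0+t^2\|B_0y\|_s^2+o_P(1).
\]
Put $F_n=\delta_0/a_n$. By (F4), $F_n$ and $Z_n$ are bounded in mean square, and $1/Z_n$ is tight. Since $\hat t=O_P(1/a_n)$, we obtain
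\[
a_n\hat t=-F_n/Z_n+o_P(1),\qquad-\Lambda(\hat t)=F_n^2/Z_n+o_P(1).
\]

It remains to show that $F\mid Z\sim\mathcal N(0,Z)$ for every subsequential limit $(F,Z)$. We use Gaussian integration by parts, following Nourdin and Nualart \cite{NN}. Let $\bar B=B_0/a_n$. By \eqref{eq:stable} and \eqref{eq:wilks}, $\|B_0w\|_s\le o(a_n^2)\|w\|$ on $V$. Since $\E\|B_0y\|^2\le C$, this gives $\|\bar B^2\|_\HS\to0$. Also $|\tr\bar B^2|\le\|B_0\|_{\HS,0}^2/a_n^2\to0$. For smooth bounded $\Psi$ with bounded derivatives,
\[
\E[F_n\Psi(F_n,Z_n)]=\E\big[(Z_n+\langle y,\bar B^2y\rangle_s)\,\partial_1\Psi+2\langle\bar By,\bar B^2y\rangle_s\,\partial_2\Psi\big]=\E[Z_n\partial_1\Psi]+o(1).
\]
Pass to the limit with $\Psi=e^{iuF}\psi(Z)$. The conditional characteristic function $\varphi(u)=\E[e^{iuF}\mid Z]$ then solves $\varphi'=-uZ\varphi$, as required.
\end{proof}

\begin{theorem}[Non-convex polygons]\label{thm:polygon}
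Let $\X$ be a non-convex polygon with largest angle $\omega$, under a Dirichlet or Neumann condition. Put $\lambda=\pi/\omega$, and assume (A2) and $\nu\ge2+\lambda$. Then \eqref{eq:growth} and \eqref{eq:wilks} hold, and the MLE of $\theta$ attains the optimal rate $1/a_n$, where
\[
a_n\asymp\begin{cases}n^{(\nu-2-\lambda)/2},&\nu>2+\lambda,\\ \sqrt{\log n},&\nu=2+\lambda.\end{cases}
\]
If only one corner has angle $\omega$, then $a_n(\hat\theta-\theta_0)$ converges in law to the standard Cauchy distribution.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:polygon}. The information is proportional to the square of one Gaussian amplitude, so the Cauchy law arises for the same reason as in explosive autoregression \cite{White}. On an L-shaped domain with $\nu=9/2$, for instance, the range is learned at rate $n^{-11/12}$, much faster than $\phi$.

\section{Prediction with Estimated or Misspecified Parameters}\label{sec:pred}

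Let $\hat f_\theta$ be the posterior mean computed with parameter $\theta$. It does not depend on $\phi$. We compare it with the oracle predictor through the error ratio
\[
\rho_n(\theta)=\|f-\hat f_\theta\|\,/\,\|f-\hat f_{\theta_0}\| .
\]

\begin{theorem}[Plug-in and misspecified prediction]\label{thm:pred}
\leavevmode
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:mle} and \eqref{eq:growth}, $\rho_n(\hat\theta)\to1$ in probability.
\item[(b)] In the setting of Theorem~\ref{thm:polygon}, let $\nu>3+\lambda$ and fix $\theta\in\Theta\setminus\{\theta_0\}$. For every $\epsilon>0$ there is $c>0$ such that
\[
\liminf_{n\to\infty}P\big\{\rho_n(\theta)\ge c\,n^{(\nu-3-\lambda)/2}\big\}\ge1-\epsilon .
\]
\end{itemize}
\end{theorem}

\noindent The proof is in Appendix~\ref{app:pred}. Fixing the range at a convenient value is asymptotically justified for the Mat\'ern GP. Part (b) shows that this justification does not carry over to the BdryMat\'ern GP, and part (a) shows that maximum likelihood removes the loss.

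\section{Conclusion}\label{sec:conc}

In two and three dimensions, the geometry of the boundary decides whether the range and variance of the BdryMat\'ern GP can be learned. They are microergodic exactly when the sample paths leave the Cameron--Martin space of the forcing. Under (A1) and (A2), maximum likelihood is consistent in every such case. On non-convex polygons we have also determined its optimal rate, its limiting behavior and its effect on prediction.

Our analysis assumes known smoothness, a known boundary condition, noise-free data and exact evaluation of the kernel. The last assumption deserves further study, since a kernel approximation that smooths out boundary singularities may discard the information about $\kappa$. It would also be useful to find the rates under a nugget, and under designs that concentrate runs near the corners.

\appendix

\section{Proof of Theorem~\ref{thm:geometry}}\label{app:geometry}

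By the proof of Proposition~\ref{prop:abstract}, case (a) of Theorem~\ref{thm:criterion} implies $G\CH\subset\CH$.

\begin{proof}[Proof of (a)]
Almost surely $W\in H^{\max(s-2,0)}(\X)$, since $\max(s-2,0)<\nu-2$. Elliptic regularity gives $f\in\CH$.
\end{proof}

\begin{proof}[Proof of (b)]
Suppose the range fails to be microergodic for arbitrarily large $\nu$. Then $G$ preserves $H^s(\X)$ for arbitrarily large $s$. By Stein's extension theorem, $Gg$ extends to a function in $C^\infty(\R^d)$ whenever $g$ does. We show that $\partial\X$ is smooth near any boundary point. Take that point to be $0$, with $\X=\{x_d>\varphi(x')\}$ nearby and $\varphi$ Lipschitz. Let $\mathbf e$ be the $d$th coordinate vector.

Let $u=Gg$ for some nonzero $g\ge0$ in $C_c^\infty(\X)$. Then $u>0$ in $\X$, $u=0$ on $\partial\X$, and $Lu=0$ near $0$. A Harnack chain gives $u(r\mathbf e)\ge cr^C$ for small $r$. So the Taylor series of $u$ at $0$ has a first nonzero homogeneous term $p$, of some degree $k\ge1$, and $p$ is harmonic.

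Along a sequence $r\to0$, the functions $\varphi(r\,\cdot)/r$ converge locally uniformly to a Lipschitz function. Let $\Gamma$ be its open epigraph. Since $r^{-k}u(r\,\cdot)\to p$, we have $p=0$ on $\partial\Gamma$ and $p\ge0$ in $\Gamma$. By the maximum principle, $p>0$ in $\Gamma$. If $k=1$, then $\partial_du(0)=p(\mathbf e)>0$, and the implicit function theorem shows that $\varphi$ is smooth near $0$. It remains to exclude $k\ge2$.

The set $\Gamma$ is a component of $\{p>0\}$, hence a cone. On $\Gamma\cap\mathbb S^{d-1}$, $p$ is a positive Dirichlet eigenfunction, so the lowest eigenvalue there is $k(k+d-2)$. This implies:
\begin{itemize}
\item[($*$)] A homogeneous harmonic polynomial of degree $j<k$ that is nonnegative on $\partial\Gamma$ is nonnegative in $\Gamma$.
\end{itemize}
Indeed, its negative part would otherwise be an admissible test function with the smaller Rayleigh quotient $j(j+d-2)$.

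Let $q\ne0$ be a homogeneous polynomial of degree $k-2$, and let $v=Gq$. Since $Lv=q$, the Taylor series of $v$ has a first nonzero term $\tilde p$ of degree $j\le k$. As before, $\tilde p=0$ on $\partial\Gamma$. If $j<k$, then $\tilde p$ is harmonic, and ($*$) applied to $\pm\tilde p$ gives $\tilde p=0$, a contradiction. Hence $j=k$ and $-\Delta\tilde p=q$. The field $p\nabla\tilde p-\tilde p\nabla p$ vanishes on $\partial\Gamma$ and has no radial component. The divergence theorem on $\Gamma_1=\Gamma\cap U(0,1)$ and homogeneity then give
\[
\int_{\Gamma\cap\mathbb S^{d-1}}pq=0 .
\]
If $k$ is even, the choice $q=|x|^{k-2}$ contradicts $p>0$. If $k$ is odd, choose $q=|x|^{k-3}x_d$ to get
\[
0=\int_{\Gamma\cap\mathbb S^{d-1}}p\,x_d=\int_{\Gamma_1}\partial_dp .
\]
But $\partial_dp\ge0$ on $\partial\Gamma$ because $\Gamma$ is an epigraph, so $\partial_dp\ge0$ in $\Gamma$ by ($*$). It is not identically zero, since $p(\mathbf e)>p(0)$. This is again a contradiction.
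\end{proof}

\begin{proof}[Proof of (c) and (d)]
Put $\lambda=\pi/\omega$. The condition in (c) says that $s\ge1+\lambda$. Use cylindrical coordinates $(\varrho,\vartheta,z)$ along the edge. Take a nonzero bump function $b_0(z)$ with small support; if $d=2$, omit $z$ and take $b_0=1$. Define
\[
b_j=\frac{(\theta_0-\partial_z^2)b_{j-1}}{4j(\lambda+j)},\qquad u=\chi(\varrho)\,\Phi(\lambda\vartheta)\sum_{j=0}^\ell b_j(z)\varrho^{\lambda+2j}.
\]
Then $u\in\dom A$. Where $\chi=1$, the sum telescopes to $Lu=\Phi(\lambda\vartheta)\varrho^{\lambda+2\ell}(\theta_0-\partial_z^2)b_\ell$. Away from the edge, $Lu$ is smooth. So $Lu\in\CH$ for large $\ell$. The terms of $u$ with $j\ge1$ lie in $H^{1+\lambda}$ and the term with $j=0$ does not, so $u\notin\CH$. Hence $G\CH\not\subset\CH$, which proves (c) and sufficiency in (d).

For necessity in (d), let $\nu<2+\lambda$. Then $s<1+\lambda<2$, and every term in \eqref{eq:gris} lies in $\CH$.
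\end{proof}

\section{Proof of Lemma~\ref{lem:stable}}\label{app:stable}

\emph{Step 1: point values.} Let $u\in\dom A$, and let $\bar u_i$ be its mean over $U_i=U(x_i,h)$. Interior $H^2$ regularity, the Sobolev embedding and Poincar\'e's inequality give
\[
h^d|u(x_i)-\bar u_i|^2\le Ch^2\|\nabla u\|^2_{L^2(U_i)}+Ch^4\|\Delta u\|^2_{L^2(U_i)} .
\]
On $U(x_i,Ch)$, Poincar\'e's inequality bounds the $L^2$ norm of $\tilde u-\bar u_i$ by $Ch$ times that of $\nabla\tilde u$. Sum over $i$, and use $\|\tilde u\|_{H^1}^2\le C\|u\|\|Lu\|$, $\|\Delta u\|\le\|Lu\|$ and Young's inequality. The result is
\begin{equation}\label{eq:points}
\|u\|^2+h^4\|Lu\|^2\asymp h^d\sum_iu(x_i)^2+h^4\|Lu\|^2 .
\end{equation}
The function $u=Dw$ vanishes on the design and has $Lu=w-\Pi w$. This gives the first bound in \eqref{eq:stable}.

\emph{Step 2: smooth functions.} We claim that for $g\in\CH$ and $r\le1$,
\begin{equation}\label{eq:interp}
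\|g\|\le Cr^{-2}\|Gg\|+Cr^s\|g\|_s .
\end{equation}
Extend $g$ minimally, and cover $\X$ by balls $U$ of radius $r$ with centers in $\X$ and bounded overlap. Let $p$ be the polynomial from (F3) on $U$. Let $\eta\ge0$ be a rescaled standard bump function on the interior ball given by (A1). By equivalence of norms on polynomials,
\[
c\|p\|^2_{L^2(U)}\le\langle\eta p,p\rangle=\langle L(\eta p),Gg\rangle+\langle\eta p,p-g\rangle .
\]
Hence $\|p\|_{L^2(U)}\le Cr^{-2}\|Gg\|_{L^2(U\cap\X)}+C\|g-p\|_{L^2(U)}$. Summing squares proves \eqref{eq:interp}. Apply it to $g-\Pi g$ with $r=Mh$. For a large fixed $M$, Step 1 lets us absorb the first term, and we get
\begin{equation}\label{eq:jack}
\|g-\Pi g\|\le Ch^s\|g\|_s .
\end{equation}

\emph{Step 3: rough functions.} Let $\mathcal R=(I+h^2L)^{-1}$. By (F1), the extension of $\mathcal Rw$ has $H^1$ norm at most $Ch^{-1}\|w\|$. Let $\mathcal Mw$ be this extension cut off at frequency $1/(\epsilon h)$ and restricted to $\X$. For a small fixed $\epsilon$,
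\[
\|\mathcal Mw-\mathcal Rw\|\le\tfrac12\|w\|,\qquad\|\mathcal Mw\|_s\le Ch^{-s}\|w\| .
\]
Given $w$, put $v=(I+\mathcal M-\mathcal R)^{-1}w$. Then $\|v\|\le2\|w\|$, and
\[
u:=G(w-\mathcal Mv)=G(I-\mathcal R)v=h^2\mathcal Rv .
\]
So $\|u\|+h^2\|Lu\|\le Ch^2\|w\|$. Let $b=\sum_iu(x_i)\psi((\cdot-x_i)/h)$, where $\psi\in C_c^\infty(U(0,1/4))$ and $\psi(0)=1$. The supports are disjoint, so \eqref{eq:points} gives $\|b\|_{H^k(\R^d)}\le Ch^{2-k}\|w\|$ for integers $k\ge0$, and for real $k\ge0$ by interpolation.

Thus $g=\mathcal Mv+Lb$ satisfies $\|g\|+h^s\|g\|_s\le C\|w\|$. Also $Gg=Gw$ on the design, so $\Pi w=\Pi g$. By \eqref{eq:jack},
\[
\|\Pi w\|+h^s\|\Pi w\|_s\le C\|w\| .
\]
Now split $w$ as in the definition of $K_h(w)$. Applying this bound to one part, and \eqref{eq:jack} with $\|\Pi g\|_s\le\|g\|_s$ to the other, gives the second bound in \eqref{eq:stable}.

\emph{Step 4: the oracle error.} By \eqref{eq:stable} and (F1), the $k$th singular value of $D:\CH\to L^2(\X)$ is at most $C\min\{h,k^{-1/d}\}^{s+2}$. Summing squares gives $\E\|DW\|^2\le Ch^{2s+4-d}=Ch^{2\nu}$.

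For the lower bound, let $h/4<|x-x_i|<h/2$ and $g=L\psi((\cdot-x)/h)$. Then $\Pi g=0$, $(Dg)(x)=1$ and $\|g\|_s\le Ch^{-\nu}$. So $(DW)(x)$ has variance at least $ch^{2\nu}$. Such points $x$ fill a set of volume at least $c$. \qed

\section{Proof of Lemma~\ref{lem:self}}\label{app:self}

We split $V$ into a bounded number of frequency bands. On the lowest band, $B_t$ hardly depends on $t$. On each other band, $B_ty$ is essentially determined by the lower bands of $y$.

\emph{Step 1: truncation.} Write $B_t=\sum_{j\ge0}(-t)^jB^{(j)}$ with $B^{(j)}=\Pi D^jG|_V$. Then $\|B^{(j)}\|_{\HS,0}\le C(Ch^2)^j$. Fix an integer $\ell\ge s$. By \eqref{eq:stable}, the sum over $j>\ell$ has norm $O(h^{2\ell+2-s})=o(1/n)$ on $V$. It therefore contributes $o_P(1)$ to both $B_ty$ and $\delta_t$.

\emph{Step 2: bands.} Choose an orthonormal basis $(e_i)$ of $V$ that is also orthogonal in $L^2(\X)$, and put $\tau_i=\|e_i\|$. By \eqref{eq:stable}, $ch^s\le\tau_i\le C$. Let $\varepsilon=1/(8s)$. Let $P_0$ project onto the $e_i$ with $\tau_i>h$. For $1\le m\le\lceil s/\varepsilon\rceil$, let $P_m$ project onto those with $h^{1+m\varepsilon}<\tau_i\le h^{1+(m-1)\varepsilon}$. These projections are orthogonal in both inner products, and they sum to the identity for small $h$. Write $P_{<m}$ and $P_{\ge m}$ for their partial sums. By \eqref{eq:twonorm}, any operator $M$ on $V$ satisfies
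\begin{equation}\label{eq:bands}
\|P_0M\|_\HS\le Ch^{-1}\|M\|_{\HS,0},\qquad\|P_mMP_{\ge m}\|_\HS\le h^{-\varepsilon}\|P_mM\|_{\HS,0}\quad(m\ge1).
\end{equation}

We claim that $\|P_{\ge1}B_0\|_{\HS,0}\le Ch^{2\varepsilon}$. Let $w\in V$ with $\|w\|=1$, and put $r=h^{1/s}$. By (F2) there is $g$ with $\|Gw-g\|\le Cr$ and $\|g\|_s\le Cr^{1-s}$. Then
\[
\|P_{\ge1}\Pi Gw\|\le C\|Gw-g\|+h\|\Pi g\|_s\le Cr .
\]
So the $k$th $L^2$ singular value of $P_{\ge1}B_0$ is at most $C\min\{r,k^{-2/d}\}$. The squares sum to at most $Cr^{2-d/2}\le Cr^{1/2}=Ch^{4\varepsilon}$, which proves the claim.

\emph{Step 3: negligible terms.} Define
\[
N_0=\sum_{m\ge1}P_mB_0P_{\ge m},\qquad N_j=P_0B^{(j)}+\sum_{m\ge1}P_mB^{(j)}P_{\ge m}\quad(1\le j\le\ell).
\]
By \eqref{eq:bands} and the claim, $\|N_j\|_\HS\to0$ for $0\le j\le\ell$. Moreover, $\tr N_0=\tr B_0-\tr(P_0B_0)$, and $\tr N_j=\tr B^{(j)}=O(\sqrt n\,h^2)$ for $j\ge1$. Put $u_m(t)=\sum_{j=0}^\ell(-t)^jP_mB^{(j)}P_{<m}y$. By (F4), uniformly in $\theta$,
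\begin{align*}
B_ty&=P_0B_0y+\sum_{m\ge1}u_m(t)+o_P(1)\quad\text{in }\|\cdot\|_s,\\
\delta_t&=\big\{\langle y,P_0B_0y\rangle_s-\tr(P_0B_0)\big\}+\sum_{m\ge1}\langle P_my,u_m(t)\rangle_s+o_P(1).
\end{align*}

\emph{Step 4: main terms.} The term in braces does not depend on $t$, and its variance is at most $2\E\|P_0B_0y\|_s^2$. By (F4) it is $O_P(1)\|P_0B_0y\|_s$.

For $m\ge1$, all the vectors $u_m(t)$ lie in one subspace of $P_mV$, of dimension at most $\ell+1$, that is determined by $P_{<m}y$. Since $P_my$ is independent of $P_{<m}y$, its projection onto this subspace has mean square at most $\ell+1$. Hence $|\langle P_my,u_m(t)\rangle_s|\le O_P(1)\|u_m(t)\|_s$ for all $t$ simultaneously.

The bands are orthogonal and their number is bounded. So $|\delta_t|\le O_P(1)\|B_ty\|_s+o_P(1)$. \qed

\section{Proof of Theorem~\ref{thm:polygon}}\label{app:polygon}

Here $s=\nu-1\ge1+\lambda$. Put $\alpha(r)=r^{1+\lambda-s}$ if $s>1+\lambda$, and $\alpha(r)=|\log r|^{1/2}$ if $s=1+\lambda$. Label the corners so that $\omega_1=\omega$.

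\emph{Upper bound.} Extend $S_j$ to the plane by extending its angular factor smoothly to the circle. By dyadic decomposition, the Fourier transform of the extension is $O((1+|\zeta|)^{-2-\lambda_j})$. So (F2) gives $K_r(S_j)=O(r^s\alpha(r))$, and $K_r(S_j)=o(r^s\alpha(r))$ if $\omega_j<\omega$. It also gives $K_r(G_{\rm reg}w)\le Cr^{\min(2,s)}\|w\|=o(r^s\alpha(r))\|w\|$. By \eqref{eq:gris},
\begin{equation}\label{eq:polyup}
K_r(Gw)\le Cr^s\alpha(r)\|w\| .
\end{equation}

\emph{Lower bound.} Place corner $1$ at the origin. Take a ball in the infinite sector whose dyadic dilates are disjoint. Since $\varrho^\lambda\Phi(\lambda\vartheta)$ is not a polynomial, there is a smooth $\psi$ supported in this ball, with unit $L^2$ norm, that is orthogonal to all polynomials of degree less than $s$ but not to $\varrho^\lambda\Phi(\lambda\vartheta)$. Let $\psi_b=b^{-1}\psi(\cdot/b)$. For $b\le b_0$ we have $\langle\psi_b,S_1\rangle=c_1b^{1+\lambda}$ with $c_1\ne0$, and $\langle\psi_b,S_j\rangle=0$ for $j\ne1$. Bessel's inequality and (F3) give
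\[
K_r(u)^2\ge c\sum_{b\text{ dyadic},\ r\le b\le b_0}(r/b)^{2s}\langle\psi_b,u\rangle^2 .
\]
Hence $K_r(\sum_j\xi_j(w)S_j)\ge c|\xi_1(w)|r^s\alpha(r)$ for small $r$. Since $\CH$ is dense in $L^2(\X)$, the variable $\xi_1(W)$ has positive variance. As the regular part is negligible, $R(r)\asymp r^{2s}\alpha(r)^2$ and $J(r)\asymp\alpha(r)^2$.

This gives \eqref{eq:growth}, and with \eqref{eq:polyup} it gives \eqref{eq:wilks}. Since $h\asymp n^{-1/2}$, Theorems~\ref{thm:mle} and \ref{thm:wilks} yield the stated rate.

\emph{Cauchy limit.} Suppose only corner $1$ has angle $\omega$. By \eqref{eq:stable} and the upper bounds above, $\E\|B_0y-\xi_1(y)\Pi S_1\|_s^2=o(a_n^2)$. So $B_0/a_n$ is within $o(1)$ of a rank-one operator in Hilbert--Schmidt norm, and $Z_n\Rightarrow\chi_1^2$. In that case $N/\sqrt Z$ is standard Cauchy. \qed

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}

By Lemma~\ref{lem:stable} and (F4), both $h^{-\nu}\|f-\hat f_{\theta_0}\|$ and its reciprocal are tight. By \eqref{eq:sar}, the conditional mean of the forcing under $\theta$ is
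\[
g_t=C_tT_t^*\Omega_t(y+tB_ty),
\]
and $(L+t)\hat f_\theta=g_t$. By Lemma~\ref{lem:forcing} and the proof of Lemma~\ref{lem:sar}, $C_tT_t^*\Omega_t$ differs from the inclusion $V\subset\CH$ by $O(|t|)$ in operator norm. Hence, uniformly in $\theta$,
\begin{equation}\label{eq:gt}
\|g_t-y\|_s\le C|t|\{\|y\|_s+h^{-s}K_h(Gy)\}=|t|\,O_P\big(\sqrt n+J(h)^{1/2}\big).
\end{equation}

\begin{proof}[Proof of (a)]
The function $v=\hat f_\theta-\hat f_{\theta_0}$ vanishes on the design, so $\Pi Lv=0$ and $v=DLv$. Also $Lv=(g_t-y)-tGy-tv$. By \eqref{eq:stable},
\[
\|v\|\le Ch^2K_h(Lv)\le Ch^2\{h^s\|g_t-y\|_s+|t|K_h(Gy)+|t|\,\|v\|\}.
\]
For small $h$ the last term can be absorbed. Now use \eqref{eq:gt}, $\hat t=O_P(J(h)^{-1/2})$ and $h^{s+2}\sqrt n\asymp h^\nu$. We obtain
\[
\|\hat f_{\hat\theta}-\hat f_{\theta_0}\|=h^\nu O_P\big(J(h)^{-1/2}+n^{-1/2}\big)=o_P(h^\nu).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (b)]
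Here $s>2+\lambda$, so $\sqrt n\le CJ(h)^{1/2}\asymp h^{1+\lambda-s}$. By \eqref{eq:gt}, $\|g_t\|_s=O_P(h^{1+\lambda-s})$. Test the identity
\[
(L+t)(f-\hat f_\theta)=tf+W-g_t
\]
against the function $\psi_b$ of Appendix~\ref{app:polygon}, with $b=\eta h$ and $\eta\in(0,1)$ fixed. The left side contributes at most $Cb^{-2}\|f-\hat f_\theta\|$.

By (F3), the functional $\langle\psi_b,\cdot\rangle$ has norm $O(b^s)$ on $\CH$. So $\langle\psi_b,W\rangle=O_P(b^s)$ and $|\langle\psi_b,g_t\rangle|\le Cb^s\|g_t\|_s$. Since $\psi_b$ annihilates linear functions, \eqref{eq:gris} gives $\langle\psi_b,f\rangle=c_1\xi_1(W)b^{1+\lambda}+O_P(b^2)$. Therefore
\[
C\|f-\hat f_\theta\|\ge(\eta h)^{3+\lambda}\big\{|c_1t\,\xi_1(W)|-\eta^{s-1-\lambda}O_P(1)-o_P(1)\big\},
\]
where the $O_P(1)$ term does not depend on $\eta$. The variable $\xi_1(W)$ is a nondegenerate Gaussian. For small enough $\eta$, the expression in braces therefore exceeds a positive constant with probability at least $1-\epsilon/2$ for all large $n$. Dividing by $\|f-\hat f_{\theta_0}\|=O_P(h^\nu)$ and using $h\asymp n^{-1/2}$ completes the proof.
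\end{proof}

\end{document}
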